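# Online Elastic-net with a fixed sensing matrix: a regret threshold at sparsity two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for the time-varying Elastic-net grow with the distance travelled by the signal. We ask how far this dependence can be removed when the sensing matrix is fixed, the measurements are noiseless, and the signal stays in the unit ball on a constant, unknown support of size $k$. The player sees the current measurement and is charged only for matrix products. Bounds must be uniform in the dimensions and in the $\ell_1$ weight.

For $k\le2$, one soft thresholding step per measurement, from a learned starting point, gives bounded regret however the signal moves. For $k\ge3$, every randomized algorithm with a fixed number of products or linear solves per step has worst-case regret polynomial in the horizon. If the measurements have bounded densities, the optimal exponent is $1-(2+\sigma)/k$, where $\sigma=\frac4\pi\arctan\kappa^{-1/2}$ and $\kappa$ bounds the condition number. For arbitrary sequences, we locate the exponent between this value and $1-2/(k-\sigma)$.

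## 1. INTRODUCTION

A real-time estimator can seldom solve each incoming problem completely. It performs a few iterations and moves on. Its dynamic regret measures the accumulated gap between the costs it pays and their minima.

For strongly convex costs, the standard guarantees depend on the path length of the minimizers [2] or on its squared version [3]. Fosson [1] proved such a guarantee for online iterative soft thresholding (IST) on the Elastic-net, and expressed it through the variation of the signal and of the matrix; see [4, 5] for later developments. These bounds are linear in the horizon $T$ if the signal keeps moving at a constant speed.

The bound in [1] makes no use of the sparsity of the signal. Yet in the identification example of that paper, only two components are nonzero and their positions never change. Such a signal must return close to its earlier values, so past computations might be reused.

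We determine when this removes the growth of the regret, for a fixed matrix, noiseless measurements, and a bounded signal with constant support of size $k$. As in [1], constants may not depend on the dimensions or on the $\ell_1$ weight.

- For $k\le2$, a variant of online IST has regret $\mathcal O(1)$ on every sequence.
- For $k\ge3$, no algorithm with a fixed number of products per step improves on the exponent $1-(2+\sigma)/k>0$. In the hard instances, the dimensions and the $\ell_1$ weight depend on $T$.
- The same variant attains this exponent, up to any $\varepsilon>0$, when the measurements have bounded densities.

Earlier lower bounds address different situations. The tracking bound of [6] concerns span-type methods and a minimizer that enters a new direction at every step. The matrix-vector bounds of [7] concern a single linear system. Here the data remain in a $k$-dimensional space, and the difficulty comes from the $\ell_1$ term. Among positive results, prediction-correction methods [8, 9] and internal-model methods [10] rely on smooth or modelled motion, which we do not assume.

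Section 2 sets up the problem and Section 3 describes the algorithm. Section 4 bounds its regret. Section 5 constructs the hard instances and discusses the consequences.

## 2. PROBLEM STATEMENT

Fix $\mu,\tau>0$. For $\lambda>0$ and $t=1,\dots,T$, let

$$f_t(x)=\tfrac12\|y_t-Ax\|^2+\lambda\|x\|_1+\tfrac\mu2\|x\|^2,\qquad z_t=\operatorname*{argmin}_{x\in\mathbb R^n}f_t(x),$$

and let $\mathbf{Reg}_T=\sum_t\big(f_t(x_t)-f_t(z_t)\big)$. Unmarked norms are Euclidean or spectral.

**Assumption 1.** The matrix $A\in\mathbb R^{m,n}$ satisfies $\tau\|A\|^2\le1$. Moreover, $y_t=Av_t$, where $\|v_t\|\le1$ and all $v_t$ are supported on one set $S$ of size $k$.

The vectors $u_t=\sqrt\tau\,y_t$ then lie in the unit ball of the range of $A_S$, the submatrix with columns in $S$. The next assumption is used only where stated, and requires no independence over time.

**Assumption 2.** $A_S$ has rank $k$, and each $u_t$ is random with density at most $D$ on the range of $A_S$.

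At time $t$ the player receives $y_t$, makes at most $r$ *queries*, and plays $x_t$. A query multiplies a chosen vector by $A$, by $A^T$, or by a chosen function of $A^TA$. Thus an IST step costs two queries, and the linear solve in ADMM costs one. Memory, randomness and all other computations are free.

This is the timing of [1, Algorithm 2]. Section 5.3 covers the case in which $x_t$ must be played before $y_t$ arrives.

We set

$$\beta=\mu+\frac1{2\tau},\qquad \theta=\frac1{1+2\mu\tau},\qquad \sigma=\frac2\pi\arccos\theta\in(0,1).$$

Equivalently, $\sigma=\frac4\pi\arctan\kappa^{-1/2}$ with $\kappa=1+1/(\mu\tau)$. We can write

$$A^TA+\mu I=\beta(I-W),\qquad \|W\|\le\theta. \tag{1}$$

The positive constants $c,C$ may depend on $k,\mu,\tau$ and on the exponents fixed in each statement. They never depend on $\lambda,m,n,r$ or $T$.

## 3. PROPOSED METHOD

### 3.1 Online IST with a learned starting point

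Let $\mathbb S_\lambda$ denote component-wise soft thresholding, and let

$$\Gamma_t(x)=\mathbb S_{\frac{\lambda\tau}{1+\mu\tau}}\left[\frac{x+\tau A^T(y_t-Ax)}{1+\mu\tau}\right].$$

By [1, Lemmas 1 and 3], for every $x$,

$$\|\Gamma_t(x)-z_t\|\le\frac{\|x-z_t\|}{1+\mu\tau},\qquad f_t(\Gamma_t(x))-f_t(z_t)\le\frac{\|x-z_t\|^2}{\tau}. \tag{2}$$

Choose $0<\gamma<\sigma$ and put $\mathcal K(u,u')=\exp(-\|u-u'\|^\gamma)$.

**Algorithm 1.** For $t=1,\dots,T$:

1. $\hat x_t=\sum_{j<t}\mathcal K(u_t,u_j)\,(x_j-\hat x_j)$;
2. $x_t=\Gamma_t(\hat x_t)$.

With $\mathcal K\equiv1$ we would have $\hat x_t=x_{t-1}$, which is online IST. Algorithm 1 makes two queries per step and does not need to know $S$. It does store all its past corrections.

### 3.2 Related literature

Learned starting points for fixed-point methods are studied in [11]. Step 1 is a kernel least-mean-squares update [13], with the IST output as its label. Lemma 1 adapts the potential argument of [12], and balancing a kernel norm against an approximation error is standard in online regression [14].

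Truncation is bounded on Sobolev spaces of order below $3/2$ [15, 16], and its effect on the energy is a double integral [17]. We need the precise constant for soft thresholding, so we prove it below. The number $\sigma$ also occurs as a sharp Hölder exponent for planar elliptic equations [18].

The lower bound borrows three devices: averaging over directions as in the turning bands method [19], hiding information in a Haar matrix as in [7], and Halmos's orthogonal dilation of a contraction.

## 4. REGRET ANALYSIS

We first reduce the regret to the approximation of the map from measurements to minimizers. We then show that this map has more than one derivative, with a bound independent of $n$ and $\lambda$.

Identify the range of $A_S$ isometrically with $\mathbb R^k$. If its dimension is smaller, we use that dimension instead, and the bounds only improve.

On $\mathbb R^k$, the function $e^{-\|u\|^\gamma}$ is the Fourier transform of a stable density. That density is continuous, positive, and asymptotic to a positive multiple of $\|\omega\|^{-k-\gamma}$ [20]. Hence the reproducing kernel norm of $G:\mathbb R^k\to\mathbb R^n$, summed over components, satisfies

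$$\|G\|_{\mathcal K}^2\le C\int(1+\|\omega\|)^{k+\gamma}\|\widehat G(\omega)\|^2\,d\omega. \tag{3}$$

**Lemma 1.** For every $G$ of finite kernel norm, Algorithm 1 satisfies

$$\mathbf{Reg}_T\le C\Big(\|G\|_{\mathcal K}^2+\sum_t\|G(u_t)-z_t\|^2\Big).$$

*Proof.* Let $F_t=\sum_{j<t}\mathcal K(\cdot,u_j)(x_j-\hat x_j)$, so that $F_t(u_t)=\hat x_t$. Since $\mathcal K(u,u)=1$, the reproducing property gives

$$\|F_t-G\|_{\mathcal K}^2-\|F_{t+1}-G\|_{\mathcal K}^2=\|\hat x_t-G(u_t)\|^2-\|x_t-G(u_t)\|^2.$$

Write $E_t=\|\hat x_t-z_t\|$, $\eta_t=\|G(u_t)-z_t\|$ and $q=1-(1+\mu\tau)^{-2}$. By (2), the right side equals

$$E_t^2-\|x_t-z_t\|^2+2\langle\hat x_t-x_t,z_t-G(u_t)\rangle\ \ge\ qE_t^2-4E_t\eta_t\ \ge\ \tfrac q2E_t^2-\tfrac8q\eta_t^2.$$

Sum over $t$, use $F_1=0$, and apply the second inequality in (2). ∎

For $0<s<1/2$ and compactly supported step functions on $\mathbb R$, possibly complex or vector valued, define

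$$\langle f,g\rangle_s=\frac1\pi\operatorname{Re}\int_0^\infty\omega^{2s}\,\overline{\hat f(\omega)}\cdot\hat g(\omega)\,d\omega,\qquad \hat f(\omega)=\int f(x)e^{-\mathrm i\omega x}dx.$$

The associated norm $\|f\|_s$ is finite. For real $f$, it is the homogeneous Sobolev norm of order $s$.

**Lemma 2.** Let $w:\mathbb R\to\mathbb R$ be continuous, compactly supported and piecewise affine with finitely many pieces. If $z=\mathbb S_\lambda(w)$, then

$$\cos(\pi s)\,\|\dot z\|_s\le\|\dot w\|_s.$$

*Proof.* Put $\xi=w-z$, $g=\dot w$ and $\psi=\pi/2-\pi s$. We prove

$$\mathcal Q:=\|\dot z\|_s^2+\|\dot\xi\|_s^2+\frac2{\cos\psi}\langle\dot z,\dot\xi\rangle_s\ge0. \tag{4}$$

This suffices. Indeed, $(z\cos\psi,\xi)$ is the pair associated with the function $z\cos\psi+\xi$, and (4) for that pair reads $\|\dot w\|_s^2\ge\sin^2\psi\,\|\dot z\|_s^2$.

If $f_1$ is supported to the left of $f_2$, then

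$$\langle f_1,f_2\rangle_s=-\frac{\Gamma(1+2s)}\pi\iint\frac{\operatorname{Re}\big(e^{\mathrm i\psi}\overline{f_1(x)}f_2(y)\big)}{(y-x)^{1+2s}}\,dx\,dy. \tag{5}$$

To see this, let $\epsilon\downarrow0$ in $\int_0^\infty\omega^{2s}e^{-(\epsilon+\mathrm id)\omega}d\omega=\Gamma(1+2s)(\epsilon+\mathrm id)^{-1-2s}$, with $d=y-x$. Dominated convergence applies because $2s<1$.

Call $\ell(x)=\operatorname{sign}z(x)$ the *zone* of $x$, and $\operatorname{sign}g(x)$ its *direction*. Almost everywhere, $g=\dot\xi$ in zone $0$ and $g=\dot z$ in the other zones. Define

$$p_+=e^{-\mathrm i\psi\ell}\max(g,0),\qquad p_-=e^{\mathrm i\psi\ell}\max(-g,0).$$

Split the support of $g$ into intervals on which $g$ and $\ell$ are constant, and expand all the norms. The diagonal terms cancel in the following difference, and (5) gives

$$\mathcal Q-\|p_+\|_s^2-\|p_-\|_s^2=\frac{2\Gamma(1+2s)}\pi\iint_{x<y}\frac{|g(x)g(y)|\,M(x,y)}{(y-x)^{1+2s}}\,dx\,dy.$$

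The coefficient $M$ is listed below. For a pair with a common direction, $j$ denotes that direction times $\ell(y)-\ell(x)$.

| Pair $x<y$ | $M(x,y)$ |
|---|---|
| Opposite directions, exactly one point in zone $0$ | $1$ |
| Opposite directions, otherwise | $\cos\psi$ |
| Same direction, $j\ge0$ | $0$ |
| Same direction, $j=-1$ | $\cos2\psi-1\ge-2$ |
| Same direction, $j=-2$ | $\cos3\psi-\cos\psi\ge-4\cos\psi$ |

The kernel $(y-x)^{-1-2s}$ is a positive multiple of $\iint_{x'<x,\ y'>y}(y'-x')^{-3-2s}dx'dy'$. It is therefore enough to show that $\iint|g(x)g(y)|M\ge0$ over the pairs in any fixed interval. We measure sets of such pairs by $|g(x)g(y)|\,dx\,dy$, and treat the two negative cases.

*Pairs with $j=-1$.* Write $[1{\uparrow},0{\downarrow}]$ for the mass of pairs with $x$ rising in zone $1$ and $y$ falling in zone $0$, and similarly for other types.

In zone $1$, $\xi$ is at its maximum. Hence $\xi$ falls at least as much as it rises after such a point, and rises at least as much as it falls before it. In zone $0$, $\max(z,0)$ is at its minimum, so the reverse statements hold for it. Consequently,

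$$[1{\uparrow},0{\uparrow}]\le\min\{[1{\uparrow},0{\downarrow}],[1{\downarrow},0{\uparrow}]\},\qquad [0{\downarrow},1{\downarrow}]\le\min\{[0{\uparrow},1{\downarrow}],[0{\downarrow},1{\uparrow}]\}.$$

The four types on the right are distinct and have coefficient $1$, so they compensate the two negative types. Zone $-1$ is symmetric.

*Pairs with $j=-2$.* List the components of $\{z\ne0\}$ in the interval from left to right. On the $i$th, let $a_i$ and $b_i$ be the total increase and decrease of $|z|$. Then $a_i\le b_i$ except possibly on the last component, and $b_i\le a_i$ except possibly on the first.

The negative pairs have mass $\sum a_ib_{i'}$, summed over $i<i'$ with opposite signs of $z$. This equals $P_+P_-$, where $P_\pm$ is the sum of $\min(a_i,b_i)$ over the components of sign $\pm$.

The total rise and the total fall of $z$ are each at least $P_++P_-$. Thus the pairs with opposite directions and both zones nonzero have mass at least $(P_++P_-)^2\ge4P_+P_-$. Their coefficient is $\cos\psi$, which completes the compensation and proves (4). ∎

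**Lemma 3.** Let $0<s<\sigma/2$. There is a $C$-Lipschitz map $Z:\mathbb R^k\to\mathbb R^n$ that equals the Elastic-net minimizer for $y=u/\sqrt\tau$ whenever $\|u\|\le1$, and satisfies

$$\int(1+\|\omega\|)^{2+2s}\|\widehat Z(\omega)\|^2d\omega\le C.$$

*Proof.* Let $\varpi(u)$ be obtained by clipping each component of $u$ to magnitude at most $(2-\|u\|_\infty)_+$. This map is piecewise affine, equals the identity on the unit ball, and vanishes outside $[-2,2]^k$. Let $Z(u)$ be the minimizer for $y=\varpi(u)/\sqrt\tau$.

By strong convexity, $Z$ is $C$-Lipschitz. It vanishes outside $[-2,2]^k$. It is also piecewise affine, since each sign pattern gives an affine formula on a polyhedron.

Restrict to a line parallel to a coordinate axis. By (1), the optimality condition is

$$Z=\mathbb S_{\lambda/\beta}(w),\qquad w=WZ+A^Ty/\beta.$$

Applying Lemma 2 to each component gives

$$\cos(\pi s)\|\dot Z\|_s\le\|\dot w\|_s\le\theta\|\dot Z\|_s+C\|\dot\varpi\|_s.$$

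Along the line, $\dot\varpi$ has bounded support and bounded variation. Its Fourier transform is therefore at most $C\min(1,1/|\omega|)$, so $\|\dot\varpi\|_s\le C$. Since $\cos\pi s>\theta$, we obtain $\|\dot Z\|_s\le C$.

Integrating over the parallel lines bounds $\int|\omega_j|^{2+2s}\|\widehat Z\|^2$ for each $j$. Summing these bounds and adding the bound on $\|Z\|_{L^2}^2$ proves the claim. ∎

**Theorem 1.** Let Assumption 1 hold.

(a) If $k\le2$, Algorithm 1 satisfies $\mathbf{Reg}_T\le C$ for every $T$.

If $k\ge3$ and $\varepsilon>0$, then for all sufficiently small fixed $\gamma$:

(b) $\mathbf{Reg}_T\le C\,T^{1-\frac2{k-\sigma}+\varepsilon}$;

(c) if Assumption 2 also holds, $\mathbb E\,\mathbf{Reg}_T\le C(1+D)\,T^{1-\frac{2+\sigma}k+\varepsilon}$.

*Proof.* Choose $s$ with $\gamma\le2s<\sigma$. If $k\le2$, then (3) and Lemma 3 give $\|Z\|_{\mathcal K}\le C$. Lemma 1 with $G=Z$ proves (a).

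For $k\ge3$, let $\varphi$ be a Schwartz function whose Fourier transform is compactly supported and equals $1$ near the origin. For $0<h\le1$, take $G=Z*h^{-k}\varphi(\cdot/h)$. Lemma 3 and (3) yield

$$\|G\|_{\mathcal K}^2\le Ch^{2+2s-k-\gamma},\qquad \sup_u\|G(u)-Z(u)\|^2\le Ch^2,\qquad \|G-Z\|_{L^2}^2\le Ch^{2+2s}.$$

Apply Lemma 1. For (b), use the uniform estimate with $h=T^{-1/(k+\gamma-2s)}$. For (c), use the $L^2$ estimate with $h=T^{-1/(k+\gamma)}$. The resulting exponents are

$$1-\frac2{k+\gamma-2s}\qquad\text{and}\qquad1-\frac{2+2s}{k+\gamma}.$$

Taking $\gamma$ small and $2s$ close to $\sigma$ finishes the proof. ∎

## 5. LOWER BOUND

The construction has two parts. First, we make the minimizers span many directions although the signal spans only $k$. Second, we make those directions expensive to compute.

Fix $a$ with $0<2a<1-\sigma$, and set

$$\theta_0=\sin\pi a<\theta,\qquad c_a=\cos\pi a,\qquad \rho=\tan(\pi a/2).$$

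We temporarily allow weights $\Lambda_i\ge0$, and write $\partial_\Lambda(x)$ for the subdifferential of $\sum_i\Lambda_i|x_i|$.

### 5.1 A rough family of minimizers

**Lemma 4.** For every $N\ge2$ there are a symmetric matrix $W_0$ with $\|W_0\|\le\theta_0$, weights $\Lambda$, vectors $b_0,b_1$ of norm at most $C$, and continuous curves $\zeta,\xi$ on $[0,1]$, such that

$$(I-W_0)\zeta(x)+\xi(x)=b_0+xb_1,\qquad \xi(x)\in\partial_\Lambda(\zeta(x)).$$

The curves are affine between consecutive points $l/N$. The jumps $J_l$ of $\dot\zeta$ at $l/N$ satisfy, for all real $g_1,\dots,g_{N-1}$,

$$\Big\|\sum_lg_lJ_l\Big\|^2=\frac{N^{2a-1}}\pi\int_{-\pi}^{\pi}\Big|2\sin\frac\omega2\Big|^{2a}\Big|\sum_lg_le^{\mathrm il\omega}\Big|^2d\omega. \tag{6}$$

*Proof.* Let $\phi_l$ be the coefficient of $X^l$ in $(1-X)^{a-1}$, with $\phi_l=0$ for $l<0$. For $l\ge0$,

$$0<\phi_l=\prod_{j=1}^l(1-a/j)\le(l+1)^{-a}.$$

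For $0\le t\le N$, define sequences indexed by $j\in\mathbb Z$, and pairs of such sequences, by

$$P_t(j)=\phi_{t-j},\qquad Q_t(j)=\phi_{j-t-1},\qquad d_t=(P_t,Q_t),\qquad e_t=c_a(Q_t,P_t).$$

The differences $\Delta P=P_t-P_{t-1}$ and $\Delta Q=Q_t-Q_{t-1}$ belong to $\ell^2$. Their Fourier series are

$$e^{\mathrm it\omega}(1-e^{-\mathrm i\omega})^a\qquad\text{and}\qquad-e^{\mathrm it\omega}(1-e^{\mathrm i\omega})^a. \tag{7}$$

Let $G$ be the real convolution operator with symbol $c_a-e^{\mathrm ia(\pi-\omega)}$ on $(0,2\pi)$. The squared modulus of this symbol is at most $1-c_a^2$, so $\|G\|\le\theta_0$. The ratio of the two series in (7) is $-e^{\mathrm ia(\pi-\omega)}$. Therefore

$$G\Delta Q=\Delta P+c_a\Delta Q,\qquad G^T\Delta P=\Delta Q+c_a\Delta P.$$

With $\mathcal W=\begin{pmatrix}0&G\\G^T&0\end{pmatrix}$, this says $(I-\mathcal W)\Delta d+\Delta e=0$.

Call the coordinates $1\le j\le N$ of both copies *inner*, and the rest *outer*. On each outer coordinate, either all $d_t$ vanish or all $e_t$ vanish. Subtract the outer part of $d_0$ from every $d_t$, and the outer part of $e_0$ from every $e_t$. This preserves the differences and the vanishing property, and puts all the vectors in $\ell^2$. We obtain

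$$(I-\mathcal W)d_t+e_t=b$$

with $b$ independent of $t$. The inner parts of $d_t$ and $e_t$ have norm at most $CN^{1/2-a}$. Taking $t=0$ shows that $b$ does too.

Project this equation onto the finite-dimensional span of the inner unit vectors and the outer parts of the $d_t$. The projection preserves $d_t$ and removes the outer part of $e_t$. Let $W_0$ be the compression of $\mathcal W$, written in an orthonormal basis that contains the inner unit vectors.

On $((t-1)/N,t/N)$, set $\dot\zeta=N^{a-1/2}d_t$ and $\dot\xi=N^{a-1/2}e_t$. Put $\Lambda_j=\int_0^1\dot\xi_j$, and choose the initial values as follows.

- On an inner coordinate of the first copy, $\xi_j$ increases first and $\zeta_j$ increases afterwards. Take $\zeta_j(0)=\xi_j(0)=0$.
- On an inner coordinate of the second copy, the order is reversed. Take $\zeta_j(0)=-\int_0^1\dot\zeta_j$ and $\xi_j(0)=-\Lambda_j$.
- On the other coordinates, $\Lambda_j=0$. Take both initial values to be zero.

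In each case $\xi_j\in\Lambda_j\partial|\zeta_j|$ throughout $[0,1]$. The initial vectors have norm at most $C$. Hence so do $b_0=(I-W_0)\zeta(0)+\xi(0)$ and $b_1=N^{a-1/2}b$. Finally, (6) follows from (7) and Parseval's identity. ∎

**Lemma 5.** For every $T$ and $\delta>0$ there are a symmetric $W_0$ with $\|W_0\|\le\theta_0$, weights $\Lambda$, and maps $\Psi,\xi$ on the unit ball of $\mathbb R^k$, such that

$$(I-W_0)\Psi(v)+\xi(v)=B_0+B_1v,\qquad \xi(v)\in\partial_\Lambda(\Psi(v)), \tag{8}$$

where $\|B_0\|,\|B_1\|,\|\Psi(v)\|\le C$. Moreover, for any family of at most $T$ points $p_t$ in the ball with mutual distances at least $\delta$,

$$\Big\|\sum_t\alpha_t\Psi(p_t)\Big\|^2\ge c\,\delta^{3-2a}\|\alpha\|^2\quad\text{whenever}\quad\sum_t\alpha_t=0,\ \ \sum_t\alpha_tp_t=0. \tag{9}$$

The constants do not depend on $\delta$.

*Proof.* For a unit vector $\vartheta$, let $x_\vartheta(v)=(1+\langle\vartheta,v\rangle)/2$. Given directions $\vartheta_1,\dots,\vartheta_L$, take $L$ independent blocks from Lemma 4 and set

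$$\Psi(v)=L^{-1/2}\big(\zeta(x_{\vartheta_l}(v))\big)_{l=1}^L.$$

Scale the subgradients and the weights by the same factor. This gives (8) with bounded $B_0,B_1$. Taking the inner product of (8) with $\Psi$ bounds $\|\Psi\|$, because $\langle\xi,\Psi\rangle\ge0$.

For (9), assume $\|\alpha\|=1$ and put $\hat\alpha(\omega)=\sum_t\alpha_te^{\mathrm i\langle\omega,p_t\rangle}$. For a fixed direction, the function

$$g(x)=\sum_t\alpha_t\,(x_\vartheta(p_t)-x)_+$$

is $\sqrt T$-Lipschitz and vanishes outside $[0,1]$. Its second derivative is a sum of point masses, so $|\hat g(\nu)|=\nu^{-2}|\hat\alpha(\nu\vartheta/2)|$. Since $\alpha$ annihilates affine functions,

$$\sum_t\alpha_t\zeta(x_\vartheta(p_t))=\sum_lg(l/N)J_l.$$

Substitute $\omega=\nu/N$ in (6). The resulting Riemann sums converge uniformly on bounded ranges of $\nu$, so

$$\Big\|\sum_t\alpha_t\zeta(x_\vartheta(p_t))\Big\|^2\ge\frac1\pi\int_{\mathbb R}|\nu|^{2a-4}|\hat\alpha(\nu\vartheta/2)|^2d\nu-o(1)$$

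as $N\to\infty$. The error is uniform in $\vartheta$, $\alpha$ and the points, because $|\hat\alpha|^2\le T$ controls the tails. In polar coordinates, the spherical average of the integral is a constant multiple of

$$\mathcal I=\int_{\mathbb R^k}\|\omega\|^{2a-3-k}|\hat\alpha(\omega)|^2d\omega.$$

Take a smooth $\varphi$ of unit $L^2$ norm, supported in the open ball of radius $1/2$. The functions $\delta^{-k/2}\varphi((\cdot-p_t)/\delta)$ are orthonormal, and $|\hat\varphi(\omega)|^2\le C\|\omega\|^{2a-3-k}$. Parseval's identity gives $1\le C\delta^{2a-3}\mathcal I$.

Fix $N$ large enough that the $o(1)$ term is negligible compared with $\delta^{3-2a}$. The squared norm above is then Lipschitz in $\vartheta$, uniformly in $\alpha$ and the points. A finite average over directions therefore approximates its spherical average uniformly, and (9) follows. ∎

### 5.2 Hiding the minimizers

Let $O$ be a Haar-distributed orthogonal matrix of size $M$, and define

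$$H=I-\frac{\theta_0}2(O+O^T)=\frac{(I-\rho O)(I-\rho O^T)}{1+\rho^2}.$$

Let $E\in\mathbb R^{M,p}$ consist of the first $p$ columns of the identity.

**Lemma 6.** Let $M\to\infty$ with $p,P,q$ fixed.

(a) $E^TH^{-1}E\to c_a^{-1}I$ in probability.

(b) Let $F\in\mathbb R^{M,P}$ be deterministic, with smallest singular value at least $\varsigma$. The output $\hat X$ of any algorithm making at most $q$ products with $O$ or $O^T$ satisfies

$$\|H\hat X-F\|_{\mathrm F}^2\ge P\varsigma^2(\rho/4)^{2q/P+4}$$

with probability tending to one, uniformly in $F$ and in the algorithm.

*Proof.* Suppose the answers so far determine $O$ on a subspace $\mathcal D$. By invariance of Haar measure, its conditional restriction is a uniform isometry from $\mathcal D^\perp$ to $(O\mathcal D)^\perp$.

After known components are removed, each informative product thus reveals a pair of unit vectors $(o_i,Oo_i)$. The algorithm chooses one of them. The other is uniform on the sphere of a subspace of bounded codimension. Its expected squared projection onto any previously determined subspace of bounded dimension is $\mathcal O(1/M)$.

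For (a), take a column $e$ of $E$ and query $e,Oe,O^2e,\dots$ in turn. By induction, each $O^je$ with $j\ge1$ is asymptotically orthogonal to its predecessors and to the range of $E$. Hence $E^TO^jE\to0$ for $j\ne0$. Now use

$$H^{-1}=c_a^{-1}\sum_{j\in\mathbb Z}\rho^{|j|}O^j.$$

For (b), append $2P$ products to compute $Y=(I-\rho O^T)\hat X/(1+\rho^2)$ and $OY$. Let $L\le q+2P$ be the total number of informative products, and put $g_i=o_i-\rho Oo_i$. The columns of $H\hat X=(I-\rho O)Y$ lie in the span of the $g_i$.

With probability tending to one, every $g_i$ is at distance at least $\rho/2$ from the span of the columns of $F$ and the earlier $g_j$. Also, $\|g_i\|\le2$. Let $\Pi$ project onto the orthogonal complement of all the $g_i$. Comparing volumes of parallelepipeds gives

$$\operatorname{vol}(\Pi F)=\frac{\operatorname{vol}(F,g_1,\dots,g_L)}{\operatorname{vol}(g_1,\dots,g_L)}\ge\varsigma^P(\rho/4)^L.$$

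By the arithmetic-geometric mean inequality,

$$\|H\hat X-F\|_{\mathrm F}^2\ge\|\Pi F\|_{\mathrm F}^2\ge P\operatorname{vol}(\Pi F)^{2/P},$$

which proves (b). ∎

**Theorem 2.** Let $k\ge3$ and $\varepsilon>0$. There are $c>0$ and $T_0$ with the following property. For all $r\ge1$ and $T\ge T_0$, there exist $m<n$, $\lambda>0$, a random matrix $A$, and i.i.d. signals independent of $A$, such that every player with $r$ queries per step has

$$\mathbb E\,\mathbf{Reg}_T\ge c^{\,r}\,T^{1-\frac{2+\sigma}k-\varepsilon}.$$

For every realization of $A$, Assumptions 1 and 2 hold, with $D=(8k)^{k/2}$. The bound remains valid if the player receives all the signals and measurements in advance.

*Proof.* Choose $a$ so that $3-2a\le2+\sigma+k\varepsilon$.

*Signals.* On the first $k$ coordinates, draw $v_t$ independently and uniformly from

$$\mathcal C=(\tfrac34,0,\dots,0)+\Big[-\tfrac1{4\sqrt k},\tfrac1{4\sqrt k}\Big]^k.$$

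Every $v\in\mathcal C$ has norm at most $1$ and first component at least $1/2$.

Divide $\mathcal C$ into $(2L)^k$ equal cubes, with $L=\lceil T^{1/k}\rceil$. Their side is $\delta\ge cT^{-1/k}$. The $L^k$ cubes with all indices even are $\delta$-separated, and each is visited with probability at least $T/(2(2L)^k)$. So the expected number visited is at least $2^{-k-1}T$, while the number never exceeds $T$. With probability at least $2^{-k-2}$, the sequence therefore contains at least $2^{-k-2}T$ points that are $\delta$-separated.

Apply Lemma 5 with this $\delta$, and let $p$ be the dimension of $\Psi$.

*A weighted problem.* By (1) and $\mu/\beta=1-\theta$, the optimality condition with weights $\beta\Lambda_i$ and signal $v$ is

$$(I-W)(x-v)+\xi=-(1-\theta)v,\qquad \xi\in\partial_\Lambda(x). \tag{10}$$

We use four blocks of coordinates. The first consists of the $k$ signal coordinates, with weight zero, and one auxiliary coordinate, with weight $\Lambda_*=\theta_0(1-\theta)/4$. The auxiliary coordinate will supply the constant term in (8).

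Let $H_1$ be the identity of size $k+1$, with additional entries $\theta_0$ in positions $(1,k+1)$ and $(k+1,1)$. Define

$$b(v)=-\begin{pmatrix}(1-\theta)v\\\Lambda_*\end{pmatrix},\qquad \Xi=-\Big[\frac{B_1}{1-\theta},\ \frac{B_0}{\Lambda_*}\Big].$$

Then $\Xi b(v)=B_0+B_1v$ and $\|\Xi\|\le C$. On $\mathcal C$, the last component of $H_1^{-1}b(v)$ is at least $\Lambda_*$.

The second block has size $p$ and the weights of Lemma 5 multiplied by a small constant $\eta>0$. The third has size $M$ and weight zero. On these three blocks, define

$$I-W_1=\begin{pmatrix}H_1&-\eta H_1\Xi^T&0\\-\eta\Xi H_1&I-W_0+\eta^2(\Xi H_1\Xi^T+c_a^{-1}I)&-\eta E^T\\0&-\eta E&H\end{pmatrix}.$$

For $\eta$ small enough, depending only on $a,k,\theta$, we can write

$$W_1=\theta_0\operatorname{diag}\Big(X_1,\frac{O+O^T}2\Big)+(\theta-\theta_0)X_2,$$

where $X_1,X_2$ are deterministic symmetric contractions.

A symmetric contraction $X$ is a compression of the symmetric orthogonal matrix

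$$\begin{pmatrix}X&\sqrt{I-X^2}\\\sqrt{I-X^2}&-X\end{pmatrix}.$$

Likewise, $(O+O^T)/2$ is the compression of $\begin{pmatrix}0&O\\O^T&0\end{pmatrix}$ by the isometry $x\mapsto(x,x)/\sqrt2$. A convex combination of compressions is a compression of the direct sum, obtained by stacking the isometries with square-root weights.

After a deterministic change of basis, $W_1/\theta$ is therefore the leading block of a symmetric orthogonal matrix $U$. A product with $U$ costs one product with $O$ and one with $O^T$. The added coordinates form the fourth block. Set

$$A_0=\frac{I-U}{2\sqrt\tau}.$$

Then $\tau A_0^TA_0=(I-U)/2$ is an orthogonal projection, and (1) holds with $W=\theta U$.

Consider the vector

$$X(v)=v+\big(H_1^{-1}b(v)+\eta^2\Xi^T\Psi(v),\ \ \eta\Psi(v),\ \ \eta^2H^{-1}E\Psi(v),\ \ 0\big).$$

Its auxiliary component is positive for small $\eta$. Direct substitution verifies (10) in the first and third blocks. In the second block, (8) verifies it up to the residual

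$$\eta^3\big(c_a^{-1}I-E^TH^{-1}E\big)\Psi(v).$$

In the fourth block, it holds once the weights exceed the deterministic bound on $\|X(v)-v\|$. By Lemma 6(a) and strong convexity, the distance from the weighted minimizer to $X(v)$ tends to zero in probability as $M\to\infty$, uniformly on $\mathcal C$.

*Equal weights.* Replace column $i$ of $A_0$ by

$$m_i=\max\{1,\lceil(\beta\Lambda_i/\lambda)^2\rceil\}$$

copies of itself, each divided by $\sqrt{m_i}$. The result is $A=A_0R$, where $R$ is deterministic and $RR^T=I$.

For a given sum within a group, both penalties are minimized by equal entries. Hence $z_t=R^Tz_t'$, where $z_t'$ solves the weighted problem with weights $\lambda\sqrt{m_i}$. These differ from $\beta\Lambda_i$ by at most $\lambda$. So, once $M$ is fixed, a sufficiently small $\lambda$ makes the change in the minimizers uniformly as small as we wish. It also ensures $m<n$.

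The signal columns are not replicated, and $\tau A_S^TA_S=I/2$. This verifies both assumptions, with the stated $D$. Since $\tau A^TA$ is a projection, each permitted query can be simulated by one product with $U$. All the measurements can be computed with $k$ further products.

*The regret.* Condition on a signal sequence containing the separated points found above. For $T\ge T_0$, choose $V\in\mathbb R^{T,P}$ with $P\ge cT$ orthonormal columns, supported on the corresponding times and annihilating affine functions of the signals. By (9),

$$F=E\,[\Psi(v_1),\dots,\Psi(v_T)]\,V$$

has squared smallest singular value at least $c\delta^{3-2a}$.

Form the matrix whose columns are the third blocks of $Rx_1,\dots,Rx_T$, and multiply it on the right by $\eta^{-2}V$. Call the result $\hat X$. It is computed with at most $q=2rT+2k$ products with $O$ or $O^T$, so $q/P\le Cr$. Since $\|H\|\le2$, Lemma 6(b) gives

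$$\sum_t\|Rx_t-X(v_t)\|^2\ge\frac{\eta^4}4\|H\hat X-F\|_{\mathrm F}^2\ge c^{\,r}\,T\delta^{3-2a}$$

with probability tending to one as $M\to\infty$.

Choose $M$ large and then $\lambda$ small. With conditional probability at least $1/2$, this inequality holds and $\sum_t\|X(v_t)-z_t'\|^2$ is at most a quarter of its right side. On that event,

$$\mathbf{Reg}_T\ge\frac\mu2\sum_t\|Rx_t-z_t'\|^2\ge c^{\,r}\,T^{1-(3-2a)/k},$$

after decreasing $c$. The regret is always nonnegative, so taking expectations proves the theorem. ∎

### 5.3 Consequences

- **The threshold.** Fix $r\ge2$. Under Assumption 1, a regret bound independent of $T,\lambda,m,n$ exists if and only if $k\le2$. This holds for every $\mu,\tau>0$, because $2<2+\sigma<3$.

- **The exponent.** For $k\ge3$ and fixed $D\ge(8k)^{k/2}$, the optimal exponent under Assumptions 1 and 2 is $1-(2+\sigma)/k$. For example, $\mu\tau=1/2$ and $k=3$ give $1/9$. Without Assumption 2, this example has an exponent between $1/9$ and $1/7$.

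- **More iterations.** For $k\ge3$, allowing $r=o(\log T)$ queries does not lower the exponent in Theorem 2, even with linear solves. Bounded regret requires $r=\Omega(\log T)$. By (2), that order already suffices when IST is restarted from zero at every time.

- **The role of the $\ell_1$ term.** For $\lambda=0$, the minimizer is linear in $u_t$. The proof of Lemma 1 also applies to $\mathcal K(u,u')=\langle u,u'\rangle$, with its first identity replaced by an inequality. It gives bounded regret for every $k$.

- **Delayed measurements.** If $x_t$ must precede $y_t$, run Algorithm 1 on forecasts $\tilde y_t$ that satisfy Assumption 1. The true and forecast costs differ by an affine function with gradient $A^T(\tilde y_t-y_t)$. Strong convexity and Young's inequality give
$$\mathbf{Reg}_T\le2\,\widetilde{\mathbf{Reg}}_T+\frac2{\mu\tau}\sum_t\|y_t-\tilde y_t\|^2,$$
where $\widetilde{\mathbf{Reg}}_T$ is the regret on the forecast costs. For $k\le2$, only the forecasting error can grow. Theorem 2 applies unchanged.

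## 6. CONCLUSIONS

For a fixed matrix and a bounded, noiseless signal with constant support, the path length in [1] can be replaced by a constant, uniformly in the dimensions and in $\lambda$, exactly when the support has at most two elements. For larger supports, we have determined the optimal exponent when the measurements have bounded densities.

The exact exponent for arbitrary sequences with $k\ge3$ remains open. The lower bound does not address a fixed $\lambda$ as $T\to\infty$. The upper bound uses growing memory, and it does not cover the noise and time-varying matrices of the identification example in [1].
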